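# When Is Biharmonic Mesh Motion a Local Correction of the Harmonic Extension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haubner, Hellan, Zeinhofer and Kuchta train a neural network to turn the harmonic extension of a boundary displacement into the biharmonic one. The network sees only a point, together with the value and gradient of the harmonic extension there. We ask on which domains this information determines the target, and how many global features have to be added otherwise. Among bounded Lipschitz domains, pointwise input suffices exactly for balls. With finitely many global features, the only further examples are planar quadrature domains, for which we find the exact number of features. We then turn to approximation. On curvilinear polygons, including the standard fluid-structure interaction benchmark, the number of features needed for accuracy $\varepsilon$ is of exact order $\log^2(1/\varepsilon)$. On smooth domains in dimension $d\ge3$ that are not bounded by spheres, it is of exact order $\varepsilon^{-(d-1)/2}$. The lower bounds hold for networks of any size, with derivatives of any fixed order as input.

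## 1 Introduction

Neural networks are increasingly used to replace single steps of numerical solvers. Whether this can succeed depends first on whether the inputs of the network determine the desired output. We study this question for mesh motion in fluid-structure interaction (FSI).

Let $\Omega\subset\mathbb R^d$ be a domain and $g:\partial\Omega\to\mathbb R^d$ a boundary displacement. Its harmonic extension $Hg$ and its biharmonic extension $Bg$ solve
$$\Delta Hg=0,\quad \Delta^2Bg=0\quad\text{in }\Omega,\qquad Hg=Bg=g,\quad\partial_nBg=0\quad\text{on }\partial\Omega.$$
The second tolerates larger displacements but costs more [21]. In [11], the ansatz
$$u(\xi)=Hg(\xi)+l(\xi)\,\mathcal N\big(\xi,Hg(\xi),\nabla Hg(\xi)\big)\tag{1}$$
is trained to match $Bg$. Here $l$ is positive in $\Omega$ and zero on $\partial\Omega$. In [13], the pointwise network $\mathcal N$ is replaced by a DeepONet, which sees $\xi$ and finitely many numbers computed from all of $g$. Both models are assessed numerically. We treat them together by considering
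$$u(\xi)=Hg(\xi)+l(\xi)\,\mathcal N\big(\xi,Hg(\xi),\dots,\nabla^kHg(\xi),E(g)\big),\qquad E(g)\in\mathbb R^m.\tag{2}$$
We call the components of $E(g)$ global features.

Several earlier results are related. On a ball, Almansi's expansion [3] expresses $Bg$ through $Hg$ and $\nabla Hg$. In [16], planar biharmonic problems on rational images of the disc are reduced to Cauchy integrals and a finite linear system. These images are the simply connected quadrature domains [2]. In [12], they are characterized, among analytic Jordan domains, by the failure of a Holmgren-type uniqueness property for $\Delta^2$. Root-exponential convergence at corners is familiar from $hp$ and lightning methods [10, 4]. Lower bounds for finite encodings are given in [7, 15]. They do not cover (2), whose local inputs carry infinitely many degrees of freedom. We know of no earlier characterization or lower bound for (1) or (2).

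In this work we answer two questions. The first is when (2) can equal $Bg$ for all $g$, even on a small part of $\Omega$. For $m=0$ this happens only on balls, and for (1) cubic data already give an obstruction on every other domain. For $d\ge3$, finitely many global features do not change the answer. For $d=2$ they admit exactly the quadrature domains, and an optimal choice of features reads derivatives of $Hg$ at the critical points of the Schwarz function.

The second question is how fast the best worst-case error over Lipschitz data decays in $m$. For every $k\ge1$, it is root-exponential on curvilinear polygons. It is of order $m^{-2/(d-1)}$ on smooth domains in dimension $d\ge3$ that are not bounded by spheres. In both cases we prove upper and lower bounds.

Section 2 fixes the setting. Sections 3 and 4 treat the two questions. Section 5 compares the models on the FSI benchmark.

## 2 Setting

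### 2.1 Extension operators and models

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain with outer normal $n$, and $s(\xi)=\operatorname{dist}(\xi,\partial\Omega)$. Let $\mathcal G$ be the space of restrictions of $C^\infty(\mathbb R^d)$ to $\partial\Omega$. The norm $\|g\|_{\rm Lip}$ is the maximum norm plus the Lipschitz constant. We write $v^*$ for the nontangential maximal function of $v$. Constants $c,C>0$ may depend on $\Omega$ and $k$.

**Theorem 1** (see [5, 17]). *For $g_0\in W^{1,2}(\partial\Omega)$ and $g_1\in L^2(\partial\Omega)$ there is a unique biharmonic $u$ with $(\nabla u)^*\in L^2(\partial\Omega)$ such that $u\to g_0$ and $\nabla u\to\nabla_{\tan}g_0+g_1n$ nontangentially a.e. It satisfies $\|(\nabla u)^*\|_{L^2}\le C(\|g_0\|_{W^{1,2}}+\|g_1\|_{L^2})$. If $(g_0,g_1)$ are the Cauchy data of a function in $C^\infty(\mathbb R^d)$, then $u$ is the variational solution.*

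*Remark 1.* The theorem is usually stated for connected $\partial\Omega$, and the general case follows. Each component of $\partial\Omega$ bounds a domain containing $\Omega$, which a Kelvin transform makes bounded. Cutting off near that component and subtracting a volume potential shows that the two notions of solution agree for smooth Cauchy data. This gives uniqueness. For existence and the estimate, add the solutions for the single components and remove the remaining smooth Cauchy data variationally.

We define $Bg$ by $g_0=g$ and $g_1=0$. Like $Hg$, it is real analytic in $\Omega$ and smooth up to every smooth open piece of $\partial\Omega$. Both operators act componentwise on vector or complex data. For $d=2$ we have $|\nabla u|\le Cs^{-1/2}\|(\nabla u)^*\|_{L^2}$, and hence
$$\|u\|_{C^{0,1/2}(\overline\Omega)}\le C\big(\|g_0\|_{W^{1,2}}+\|g_1\|_{L^2}\big).\tag{3}$$

A **$(k,m)$-model** is a map $g\mapsto u$ of the form (2). Here $\mathcal N$ is an arbitrary function, and $E:\mathcal G^d\to\mathbb R^m$ is continuous on finite-dimensional subspaces but need not be linear. Since $l>0$ in $\Omega$, every function of the arguments of $\mathcal N$ can be written as (2). A model is **exact on $U\subset\Omega$** if $u=Bg$ on $U$ for all $g\in\mathcal G^d$.

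### 2.2 Harmonic jets

Let $\mathcal H$ be the space of real harmonic polynomials, and $\mathcal H_k$ the subspace of degree at most $k$. For harmonic $h$, let $j_\xi^kh\in\mathcal H_k$ be the Taylor polynomial of degree $k$ of $h(\xi+\cdot)$. Let $J_\xi^k\subset\mathcal H^*$ be the space of linear functionals that factor through $j_\xi^k$.

**Lemma 2.** *The $k$-jets of $h\in\mathcal H$ at finitely many distinct points can be prescribed arbitrarily in $\mathcal H_k$. If $\mathcal F\subset\mathcal H^*$ is finite-dimensional, then $J_\xi^k\cap\mathcal F=\{0\}$ for all but finitely many $\xi\in\mathbb R^d$. For such $\xi$, the map $j_\xi^k$ sends the common kernel of $\mathcal F$ onto $\mathcal H_k$.*

*Proof.* By Runge's theorem for harmonic functions, a function harmonic near finitely many disjoint closed balls is a uniform limit of harmonic polynomials on them. The attainable jets thus form a dense subspace of a finite-dimensional space, which proves the first claim. It follows that the sum of the spaces $J_\xi^k$ is direct, so at most $\dim\mathcal F$ of them meet $\mathcal F$ nontrivially. The last claim follows by duality. ∎

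### 2.3 The Schwarz function

For $d=2$ we write $z=\xi_1+i\xi_2$, use the Wirtinger derivatives $\partial,\bar\partial$, and regard $n$ as a complex number. A regular analytic boundary arc has a Schwarz function $S$, which is holomorphic near the arc and satisfies $S=\bar z$ and $S'=-\bar n^2$ on it. For real harmonic $h$, set
$$b=\frac{\bar z-S}{2S'},\qquad Lh=h+2\operatorname{Re}(b\,\partial h).\tag{4}$$

**Lemma 3.** *The function $Lh$ is biharmonic wherever $S$ is holomorphic and $S'\ne0$. If $h$ is smooth up to the arc, then $Lh=h$ and $\partial_nLh=0$ there.*

*Proof.* We have $\bar\partial^2(b\,\partial h)=0$. On the arc, $b=0$, $\partial b=-\frac12$ and $\bar\partial b=-\frac12n^2$. Hence $\partial_nb=n\partial b+\bar n\bar\partial b=-n$, and $\partial_nLh=\partial_nh-2\operatorname{Re}(n\partial h)=0$. ∎

We call $\Omega$ a **smooth quadrature domain** if $\partial\Omega$ consists of regular analytic closed curves and $S$ extends meromorphically to $\Omega$. Equivalently, the boundary is of this kind and $\int_\Omega f$, for holomorphic $f$, is a fixed finite combination of point values of $f$ and its derivatives [2]. For such a domain we put
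$$\nu=n_{\rm ord}+n_{\rm nod}+2n_{\rm hol}-2.\tag{5}$$
Here $n_{\rm ord}$ and $n_{\rm nod}$ count the poles of $S$ with and without multiplicity, and $n_{\rm hol}$ is the number of holes of $\Omega$.

## 3 Question 1: Exact Representation

We first replace the nonlinear model by a linear differential operator. We then show that such an operator determines the shape of $\Omega$.

### 3.1 Reduction to a differential operator

A **local formula** consists of a subspace $\mathcal H^0\subset\mathcal H$ and an operator $D=\sum_{|\beta|\le k}a_\beta\partial^\beta$, with real analytic coefficients on a ball $U_0\subset\Omega$, such that:

- (i) $\Delta^2Dh=0$ for all $h\in\mathcal H$;
- (ii) $Bh-h=Dh$ on $U_0$ for all $h\in\mathcal H^0$;
- (iii) $j_\xi^k(\mathcal H^0)=\mathcal H_k$ for all but finitely many $\xi\in\mathbb R^d$, and $\mathcal H^0$ contains the real and imaginary parts of a nonconstant polynomial $f(\xi_1+i\xi_2)$.

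For a finite set $X\subset\Omega$, let $r(X)$ be the rank of $h\mapsto(Bh(\xi))_{\xi\in X}$ on the space of $h\in\mathcal H$ whose $k$-jets vanish on $X$.

**Lemma 4.** *Suppose a $(k,m)$-model is exact on a set $U$ of positive measure. Then $d\,r(X)\le m$ for all finite $X\subset U$, and a local formula exists.*

*Proof.* Choose a subspace $V$ of dimension $r(X)$ on which the map above is injective. For $g\in V^d$ and $\xi\in X$ we have $Bg(\xi)=l(\xi)\mathcal N(\xi,0,\dots,0,E(g))$. Thus $E$ is continuous and injective on $V^d$. Invariance of domain gives $d\,r(X)\le m$.

Let $B_\xi\in\mathcal H^*$ be the functional $h\mapsto Bh(\xi)$. Put $J_X=\sum_{\xi\in X}J_\xi^k$ and $\mathcal F_X=J_X+\operatorname{span}\{B_\xi:\xi\in X\}$, so that $r(X)=\dim\mathcal F_X-\dim J_X$. Choose $X\subset U$ with $r(X)$ maximal, and let $\mathcal H^0$ be the common kernel of $\mathcal F_X$. It has finite codimension, so (iii) holds by Lemma 2.

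Remove from $U$ the finitely many points with $J_\xi^k\cap\mathcal F_X\ne\{0\}$. At every remaining point, $B_\xi\in\mathcal F_X+J_\xi^k$, since otherwise $r(X\cup\{\xi\})=r(X)+1$. Consequently,
$$\xi\in U,\quad h\in\mathcal H^0,\quad j_\xi^kh=0\quad\Longrightarrow\quad Bh(\xi)=0.\tag{6}$$

Take a density point $\xi_0\in U$ and functions $h_j\in\mathcal H^0$ whose $k$-jets at $\xi_0$ form a basis of $\mathcal H_k$. On a small ball $U_0$ around $\xi_0$ we can write $j_\xi^kh=\sum_j(D_jh)(\xi)\,j_\xi^kh_j$, with differential operators $D_j$ that have analytic coefficients. Set $D=\sum_j(Bh_j-h_j)D_j$.

By (6), the identity in (ii) holds on $U\cap U_0$, and by analyticity on $U_0$. In particular $\Delta^2D$ annihilates $\mathcal H^0$. Lemma 2 for jets of order $k+4$ gives (i) outside a finite set, and hence everywhere on $U_0$. ∎

### 3.2 Dimension three and higher

The first part of the next proof is of a type known from symmetries of $\Delta^2$, where the leading symbols are generalized conformal Killing tensors [9]. The use of the Nullstellensatz follows [19].

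**Lemma 5.** *If $d\ge3$ and a local formula exists, then $\Omega$ is a ball.*

*Proof.* Let $\mathcal C=\{\zeta\in\mathbb C^d:\zeta\cdot\zeta=0\}$. This cone is irreducible because $d\ge3$. A harmonic polynomial that vanishes on $\mathcal C$ is divisible by $\zeta\cdot\zeta$, and is therefore zero.

Without changing $D$ on harmonic functions, we may assume that its symbol $\sigma(\xi,\zeta)=\sum a_\beta(\xi)\zeta^\beta$ is harmonic in $\zeta$. Let $\sigma_j$ be its homogeneous part of degree $j$ in $\zeta$. Property (i) extends to the harmonic functions $e^{\zeta\cdot\xi}$, $\zeta\in\mathcal C$, and gives $(\Delta+2\zeta\cdot\nabla)^2\sigma=0$, with derivatives taken in $\xi$. Separating degrees yields
$$4(\zeta\cdot\nabla)^2\sigma_j+4(\zeta\cdot\nabla)\Delta\sigma_{j+1}+\Delta^2\sigma_{j+2}=0\qquad(\zeta\in\mathcal C).\tag{7}$$
By downward induction, $(\zeta\cdot\nabla)^{k+2-j}\sigma_j=0$. Hence $(\zeta\cdot\nabla)^{k+2}\sigma=0$ for $\zeta\in\mathcal C$.

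*The coefficients are polynomials.* Fix $\eta\in\mathbb C^d\setminus\{0\}$. The set $\{\zeta\in\mathcal C:\zeta\cdot\eta\ne0\}$ is Zariski dense in $\mathcal C$. It therefore contains finitely many points $\zeta^j$ such that every $a_\beta$ is a linear combination of the functions $\sigma(\cdot,\zeta^j)$. All $a_\beta$ are then annihilated by $\prod_j(\zeta^j\cdot\nabla)^{k+2}$, whose symbol does not vanish at $\eta$.

The ideal of constant coefficient operators annihilating all $a_\beta$ thus has no common zero other than the origin. By the Nullstellensatz it contains all derivatives of sufficiently high order. So the $a_\beta$ are polynomials.

*The coefficients vanish on the boundary.* By analyticity, (ii) now holds on all of $\Omega$. Hence $Dh=0$ on $\partial\Omega$ for $h\in\mathcal H^0$. By (iii) and continuity, $\sigma=0$ on $\partial\Omega\times\mathcal C$, so all $a_\beta$ vanish on $\partial\Omega$. They do not all vanish identically. Otherwise a nonconstant $h\in\mathcal H^0$ would satisfy $\partial_nh=0$, contradicting Green's identity.

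*The boundary is a sphere.* Let $p\in\mathbb R[\xi]$ be the greatest common divisor of the $a_\beta$. The common zeros of the quotients $a_\beta/p$ have dimension at most $d-2$. Thus $p=0$ almost everywhere, and hence everywhere, on $\partial\Omega$.

Let $\sigma_j=p\tau$ be the highest nonzero part of $\sigma$. By (7), the polynomial
$$t\mapsto p(\xi+t\zeta)\,\tau(\xi+t\zeta,\zeta)$$
has degree at most one for $\xi\in\mathbb C^d$ and $\zeta\in\mathcal C$. So does its first factor, whenever $\tau(\xi,\zeta)\ne0$. Since $\mathbb C^d\times\mathcal C$ is irreducible, $(\zeta\cdot\nabla)^2p=0$ on all of it.

This means that $\nabla^2p=\lambda(\xi)I$. Moreover $\partial_i\lambda=\partial_j(\partial_i\partial_jp)=0$ for $j\ne i$, so $\lambda$ is constant. Therefore $\partial\Omega$ lies in a sphere or a hyperplane. As $\Omega$ is bounded, it is a ball. ∎

### 3.3 Planar domains

**Lemma 6.** *Suppose $d=2$ and a local formula exists, and let $f$ be as in (iii). Then $\Omega$ is a smooth quadrature domain, and $f'/S'$ is holomorphic in $\Omega$.*

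*Proof.* On holomorphic functions, $D$ acts as $\sum_jc_j\partial^j$. By (i), the operator $\partial^2\circ\sum_j(\bar\partial^2c_j)\partial^j$ annihilates all holomorphic polynomials. Its leading coefficient is the highest nonzero $\bar\partial^2c_j$, so all $\bar\partial^2c_j$ vanish.

Hence $w=Bf-f$ satisfies $\bar\partial^2w=0$ on $U_0$, and by analyticity on $\Omega$. We can write $w=\bar z\phi+\psi$, with $\phi=\bar\partial w$ and $\psi$ holomorphic in $\Omega$. By Theorem 1, $\phi^*\in L^2$, and almost everywhere on $\partial\Omega$
$$\bar z\phi+\psi=0,\qquad \phi=-\tfrac12n^2f'.\tag{8}$$

*The function $\Theta=-2\phi/f'$ is bounded near $\partial\Omega$.* Let $q$ be the monic polynomial whose zeros are those of $f'$ in $\Omega$, with multiplicity. For $a\notin\Omega$, the nontangential maximal function of $1/(z-a)$ at $y\in\partial\Omega$ is at most $C/|y-a|$. Hölder's inequality gives $(q\Theta)^*\in L^p$ for some $p>0$.

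Thus $q\Theta$ belongs to the Smirnov class of exponent $p$, and by (8) its boundary values are bounded. On a Smirnov domain such a function is bounded [8, Ch. 10], and Lipschitz domains are Smirnov domains.

*The boundary is analytic.* After a rigid motion, $\Omega$ agrees near a given boundary point with a Lipschitz epigraph. Let $\varphi$ map the upper half-plane conformally onto this epigraph, fixing $\infty$ and sending $0$ to the given point. By [14, Sec. 1], $|\arg\varphi'|\le\theta_0<\pi/2$. Moreover, $\varphi$ is locally absolutely continuous on $\mathbb R$, and it preserves null sets and, almost everywhere, nontangential approach.

Put $F=1/\varphi'$ and choose $p>1$ with $p\theta_0<\pi/2$. Then $|F|^p\le C\operatorname{Re}F^p$, and the right side is a positive harmonic function. Hence $F(\cdot+iy)$ is bounded in $L^p_{\rm loc}$ and converges in $L^1_{\rm loc}$ as $y\downarrow0$. The same is true near $0$ for $\tilde F=-(\Theta\circ\varphi)F$.

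On the real axis $\Theta\circ\varphi=n^2=-\overline F/F$, so $\tilde F=\overline F$ there. By Morera's theorem, $\overline{\tilde F(\bar z)}$ continues $F$ holomorphically across the axis near $0$. We have $F(0)\ne0$, because $F$ maps a half-disc into a sector of opening less than $\pi$. Thus $\varphi$ extends conformally near $0$, and $\partial\Omega$ is regular and analytic.

By (8), the holomorphic functions $S\phi+\psi$ and $2S'\phi-f'$ have zero boundary values. They vanish near $\partial\Omega$ by Privalov's uniqueness theorem. Hence $-\psi/\phi$ is a meromorphic extension of $S$, and $f'/S'=2\phi$. ∎

**Lemma 7.** *Let $\Omega$ be a smooth quadrature domain. Then $S'$ has exactly $\nu$ zeros in $\Omega$, counted with multiplicity, and $\nu=0$ only for discs. There is a $(1,4\nu)$-model with linear $E$ that is exact outside these zeros. If $k\ge1$, every $(k,m)$-model that is exact on a set of positive measure has $m\ge4\nu$.*

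*Proof.* The function $S'$ has $n_{\rm ord}+n_{\rm nod}$ poles. Its boundary values $-\bar n^2$ have total winding number $2n_{\rm hol}-2$. The argument principle gives $\nu$ zeros.

Since $\int_{\partial\Omega}S\,dz=2i|\Omega|$, the function $S$ has a pole. So if $\nu=0$, it has just one simple pole $z_0$. Then $(z-z_0)(S-\bar z_0)$ is holomorphic with real boundary values $|z-z_0|^2$. It is therefore constant, and $\Omega$ is a disc.

Let $Z$ be the zero set of $S'$. Let $\ell_1(h),\dots,\ell_{2\nu}(h)$ be the real and imaginary parts of $\partial^\mu h(a)$, where $a\in Z$ and $\mu$ runs from $1$ to the multiplicity of $a$. If these numbers vanish for $h=Hg$, then $\partial h/S'$ and $S\,\partial h/S'$ are holomorphic in $\Omega$. In that case $Lh=Bg$ by Lemma 3.

By Lemma 2 there are $p_1,\dots,p_{2\nu}\in\mathcal H$ dual to the $\ell_j$. Applying the last observation to $Hg-\sum\ell_j(Hg)p_j$ gives
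$$Bg=LHg+\sum_{j=1}^{2\nu}\ell_j(Hg)\,\Phi_j\quad\text{on }\Omega\setminus Z,\qquad\Phi_j=Bp_j-Lp_j.\tag{9}$$
Used for both components of $g$, this is the required model.

The $\Phi_j$ are linearly independent. Indeed, suppose $Bp=Lp$ for some $p$ in the span of the $p_j$. Then $\Delta Lp=4\operatorname{Re}(\partial p/S')'$ is bounded near $Z$. So $\partial p/S'$ has no poles, all $\ell_j(p)$ vanish, and $p=0$.

Now suppose a model is exact on a set $U$ of positive measure. By analyticity, there is a set $X\subset U\setminus Z$ of $2\nu$ points on which the $\Phi_j$ remain independent. By Lemma 2, the $\ell_j(h)$ can be prescribed while the $k$-jets of $h$ vanish on $X$. Hence (9) gives $r(X)=2\nu$, and Lemma 4 gives $m\ge4\nu$. ∎

### 3.4 Classification

**Theorem 8.** *Let $k\ge1$. A $(k,m)$-model that is exact on a set of positive measure exists if and only if*

- *$\Omega$ is a ball, or*
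- *$d=2$, $\Omega$ is a smooth quadrature domain, and $m\ge4\nu$.*

*In these cases there is a model with $k=1$ that is exact outside a finite set. In particular, $m=0$ is possible only for balls.*

*Proof.* On the ball $|\xi|<r_0$, direct differentiation verifies the classical formula
$$Bg=Hg+\frac{r_0^2-|\xi|^2}{2r_0^2}\,(\xi\cdot\nabla)Hg.$$
Everything else follows from Lemmas 4–7. ∎

*Remark 2.* The image of the unit disc under $z+az^2$, $0<a<\frac12$, has $\nu=1$, and $S'$ vanishes at $4a^3-2a$. Supplying the four entries of $\nabla Hg$ at this single point makes an exact model possible. No three continuous features do.

Without global features, there is already an obstruction on a small explicit family of data. For (1), it consists of cubic polynomials.

**Theorem 9.** *Let $k\ge1$, and let $K$ be the unit ball of a norm on $(\mathcal H_{k+2})^d$. If $\Omega$ is not a ball, there is $c>0$ such that every $(k,0)$-model with Borel measurable $\mathcal N$ satisfies*
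$$\int_K\int_\Omega|u-Bg|\,d\xi\,dg\ge c.$$

*Proof.* Let $T_\xi h$ be the Taylor polynomial of degree $k$ of $h$ at $\xi$. Then $Dh(\xi)=B[T_\xi h](\xi)-h(\xi)$ defines an operator of order at most $k$ with analytic coefficients. Put $\beta_h(\xi)=B[h-T_\xi h](\xi)$.

Suppose $\beta_h\equiv0$ for all $h\in\mathcal H_{k+2}$. Then (ii) and (iii) hold with $\mathcal H^0=\mathcal H_{k+2}$. So does (i), since $\Delta^2D$ acts on harmonic functions as an operator of order at most $k+2$. For $d\ge3$ this contradicts Lemma 5. For $d=2$, Lemma 6 with $f=z$ shows that $S'$ has no zeros, which contradicts Lemma 7.

Hence $\beta_h\not\equiv0$ for some $h\in\mathcal H_{k+2}$. Scale $h$ so that $g_\xi=(h-T_\xi h)e_1\in\frac12K$ for all $\xi\in\Omega$. For $g\in\frac12K$, the model returns the same value at $\xi$ for $g$ and for $g+g_\xi$. The two errors add up to at least $|\beta_h(\xi)|$. Integration gives the claim with $c=\frac12\operatorname{vol}(\frac12K)\int_\Omega|\beta_h|$. ∎

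## 4 Question 2: Approximation

We now study the best worst-case error
$$\operatorname{err}(k,m)=\inf_{(k,m)\text{-models}}\ \sup_{g\in\mathcal G^d,\ \|g\|_{\rm Lip}\le1}\ \sup_{\xi\in\Omega}|u(\xi)-Bg(\xi)|.$$
It is nonincreasing in $k$ and $m$. For upper bounds we treat each component of $g$ separately, which multiplies $m$ by $d$. For lower bounds we adapt the antipodal argument of [7].

**Lemma 10.** *Let $X\subset\Omega$ be finite, and let $V\subset\mathcal G$ be a subspace with $m<\dim V<\infty$. Suppose that every $g\in V$ satisfies $j_\xi^kHg=0$ on $X$ and $\max_X|Bg|\ge\gamma\|g\|_{\rm Lip}$. Then $\operatorname{err}(k,m)\ge\gamma$.*

*Proof.* By the Borsuk–Ulam theorem, $E(ge_1)=E(-ge_1)$ for some $g\in V$ of norm one. On $X$ the model returns the same values for both data. At some point of $X$ the two targets differ by at least $2\gamma$. ∎

### 4.1 Upper bound for curvilinear polygons

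A **curvilinear polygon** is a planar Lipschitz domain bounded by finitely many regular analytic arcs, each of which continues analytically past its endpoints. Let $\Sigma$ be its set of vertices, which may be empty. The next proof combines (4) with reflection of biharmonic functions [18] and geometric grading [10].

**Theorem 11.** *On a curvilinear polygon, $\operatorname{err}(1,m)\le Ce^{-c\sqrt m}$. If $\Sigma=\emptyset$, then $\operatorname{err}(1,m)\le Ce^{-cm}$. Both bounds are achieved with linear features.*

*Proof.* Let $\|g\|_{\rm Lip}\le1$ and $\rho=\min(1,\operatorname{dist}(\cdot,\Sigma))$. Take $y\in\partial\Omega\setminus\Sigma$. For a small fixed $\kappa_1$, the disc of radius $\kappa_1\rho(y)$ around $y$ meets only one arc. Form $L$ with the Schwarz function of that arc, and let $w=Bg-LHg$.

By Lemma 3, $w$ is biharmonic with zero Cauchy data on the arc. Moreover $|w|\le C$, by (3) and the bounds $|b|\le Cs$ and $|\nabla Hg|\le C/s$. Rescale the disc to the unit disc. The rescaled arcs are nearly straight and analytic, uniformly in $y$. By the boundary estimates of [1], each derivative of $w$ is uniformly bounded in $|z|\le\frac12$.

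Write $w=\operatorname{Re}(\bar z\phi+\psi)$ with holomorphic $\phi,\psi$, normalized by $\phi(0)=0$ and $\operatorname{Im}\phi'(0)=\operatorname{Im}\psi(0)=0$. These functions depend linearly on $g$. The identities
$$\Delta w=4\operatorname{Re}\phi',\qquad2\partial w=\bar z\phi'+\psi'+\bar\phi$$
show that they are bounded together with their derivatives. They also show that $\tilde\psi=S\phi'+\psi'$ equals $-\bar\phi$ on the arc, where $S$ now belongs to the rescaled arc.

Thus $\phi-\tilde\psi$ is real and $\phi+\tilde\psi$ is imaginary on the arc. By Schwarz reflection, $\phi$ and $\tilde\psi$, and then $\psi$, extend with uniform bounds to a fixed disc around $0$. Their first $N$ Taylor coefficients determine $w$ up to $C2^{-N}$ on the disc of half that radius. Since $LHg$ is a function of the local inputs, $4N$ real features determine $Bg$ there to the same accuracy.

On discs contained in $\Omega$, we apply the same truncation to $Bg$ itself. Hence there is $\kappa>0$ such that, for every $z_0\in\Omega$, $4N$ features give accuracy $C2^{-N}$ on the part of $\Omega$ within distance $\kappa\rho(z_0)$ of $z_0$.

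If $\Sigma=\emptyset$, a fixed number of these discs covers $\Omega$, and $m\le CN$. Otherwise $CN$ of them cover $\{\rho\ge4^{-N}\}$. Within distance $4^{-N}$ of a vertex $a$ we use the single feature $g(a)$, which has error at most $C2^{-N}$ by (3). In total $m\le CN^2$. ∎

### 4.2 Lower bound for curvilinear polygons

The two sides of a corner require different functions $b$ in (4). We construct a wave from each side such that their jets cancel at many points, while their corrections do not.

**Theorem 12.** *If a curvilinear polygon has a vertex with interior angle different from $\pi$, then $\operatorname{err}(k,m)\ge ce^{-C\sqrt m}$ for every $k\ge1$.*

*Proof.* Place the vertex at $0$, with sides $\Gamma_\pm$ tangent to the directions $e^{\pm i\alpha}$ and interior angle $2\alpha$. Then $\sin2\alpha\ne0$. The Schwarz functions of the sides are $e^{\mp2i\alpha}z+O(z^2)$, so the corresponding functions in (4) satisfy
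$$b_+-b_-=i\sin(2\alpha)\,\bar z+O(|z|^2).\tag{10}$$

Choose $r_1>0$ with $[-r_1,0)\cap\overline\Omega=\emptyset$. The principal logarithm $\zeta=\log\frac z{z+r_1}$ is holomorphic near $\overline\Omega\setminus\{0\}$, with $|\operatorname{Im}\zeta|<\pi$. Fix a small $r_0$ such that $b_\pm$ are defined for $|z|\le r_0$, the boundary consists there of $\Gamma_\pm$ only, and $\pm\operatorname{Im}\zeta\ge\alpha/2$ on these parts of $\Gamma_\pm$.

*The data.* Let $\theta=\alpha/4$ and let $N$ be a large integer. For integers $j\in[\theta N^2,2\theta N^2]$ put $\tau_j=-j/N$, and let $x_j\in\Omega$ be the positive number with $\zeta(x_j)=\tau_j$. For real coefficients with $\max_j|c_j|=1$ define
$$F(\zeta)=\sum_jc_j\,\frac{\sin\pi N(\zeta-\tau_j)}{\pi N(\zeta-\tau_j)}\,e^{-(\zeta-\tau_j)^2},\qquad\omega=e^{2\pi iN\zeta}.$$
Then $F(\tau_j)=c_j$, and $\omega=1$ at each $\tau_j$. Let $q$ be the Taylor polynomial of degree $k$ of $t^{-2}$ at $t=1$. Define functions of $z$ by
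$$f_-=F\omega,\qquad f_+=-F\omega^{-1}q(\omega^{-1}),\qquad f=f_++f_-.$$
Since $\omega^2-q(\omega^{-1})=O((\omega-1)^{k+1})$, the $k$-jet of $f$ vanishes at every $x_j$.

Let $\delta$ be the distance from $\operatorname{Re}\zeta$ to $[-2\theta N,-\theta N]$. In any fixed horizontal strip we have $|F|\le CN^2e^{\pi N|\operatorname{Im}\zeta|-\delta^2}$. On $\Omega$ we have $|z|^{-1}\le Ce^{2\theta N+\delta}$. Cauchy's estimates on $\zeta$-discs of radius $1/N$ and the chain rule give
$$|f_\pm^{(\mu)}(z)|\le C_\mu N^{2+\mu}e^{2\mu\theta N-\delta^2/4}\cdot\begin{cases}e^{-\pi N|\operatorname{Im}\zeta|}&\text{if }\pm\operatorname{Im}\zeta\le0,\\ e^{CN}&\text{otherwise.}\end{cases}\tag{11}$$
All derivatives of $f$ are bounded, so $g=\operatorname{Re}f|_{\partial\Omega}$ belongs to $\mathcal G$. It satisfies $Hg=\operatorname{Re}f$ and $\|g\|_{\rm Lip}\le e^{CN}$.

*The biharmonic extension.* Let $\chi$ be a smooth cutoff that equals one for $|z|\le r_0/2$ and is supported in $|z|<r_0$. Set
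$$\tilde u=\operatorname{Re}\big[f+\chi\,(b_+f_+'+b_-f_-')\big].$$
For $|z|\ge r_0/2$ we have $\delta\ge\theta N-C$, so each derivative of $f_\pm$ is $O(e^{-cN^2})$ there. For $|z|<r_0/2$ the function $\tilde u$ is biharmonic.

On $\Gamma_+\cap\{|z|<r_0/2\}$, Lemma 3 shows that $\operatorname{Re}(f_++b_+f_+')$ has value $\operatorname{Re}f_+$ and normal derivative zero. By (11), the functions $f_-,f_-',f_-''$ are bounded there by $CN^4e^{\alpha N(1-\pi/2)}$. The same holds on $\Gamma_-$ with the signs exchanged.

Thus the Cauchy data of $\tilde u-Bg$ are $O(e^{-cN})$ in $W^{1,2}\times L^2$, and its bilaplacian is $O(e^{-cN^2})$ in $L^\infty$. Subtracting a volume potential and applying (3) gives $|\tilde u-Bg|\le Ce^{-cN}$.

At $x_j$ we have $f=0$ and $f_+'=-f_-'$. The number $F'(\tau_j)$ is real and $O(N^3)$. Also $\zeta'(x_j)=1/x_j+O(1)$ and $x_j\le Ce^{-\theta N}$. Hence (10) gives
$$\tilde u(x_j)=\operatorname{Re}\big[(b_--b_+)(x_j)\,\zeta'(x_j)\,(F'(\tau_j)+2\pi iNc_j)\big]=2\pi N\sin(2\alpha)\,c_j+O(N^3e^{-\theta N}).$$

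For large $N$ it follows that $\max_j|Bg(x_j)|\ge1\ge e^{-CN}\|g\|_{\rm Lip}$. The construction is linear in $(c_j)$, so Lemma 10 applies whenever $\theta N^2-1>m$. We take $N$ of order $1+\sqrt m$. ∎

*Remark 3.* The bound persists for data supported in $|z|<r_0$. The functions $\sum_{\mu\le k}F_\mu(\omega-1)^\mu$, with each $F_\mu$ formed like $F$ from complex coefficients, interpolate arbitrary $k$-jets at the $x_j$ through a triangular system. For jets of size one, they have Lipschitz norm at most $e^{CN}$ and are $O(e^{-cN^2})$ in $C^1$ for $|z|\ge r_0/2$.

Multiply the boundary values of their real parts by $\chi$. Since $s(x_j)\ge e^{-CN}$, this changes the jets of the harmonic extension by $O(e^{-cN^2})$. By a Neumann series, arbitrary harmonic jets can therefore be interpolated by localized data of norm at most $e^{CN}$. We use this to restore the zero jets of $H(\chi g)$. The resulting datum differs from $g$ by $O(e^{-cN^2})$ in the Lipschitz norm, so the conclusion is unchanged.

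### 4.3 Smooth domains in higher dimensions

In this subsection, $d\ge3$ and $\partial\Omega$ is of class $C^\infty$. Fix $\Psi\in C^\infty(\overline\Omega)$ with $\Psi=s^2/2$ near $\partial\Omega$. For $h=Hg$ define the remainder
$$Rg=Bg-(h-\nabla\Psi\cdot\nabla h).$$
It has zero Cauchy data, and
$$\Delta^2Rg=4\nabla^3\Psi:\nabla^3h+4\nabla^2\Delta\Psi:\nabla^2h+\nabla\Delta^2\Psi\cdot\nabla h.\tag{12}$$

**Lemma 13.** *For $0\le\mu\le3$ we have $|\nabla^\mu Rg|\le C\|g\|_{C^{0,1/2}}\,s^{3/2-\mu}$.*

*Proof.* Let $\|g\|_{C^{0,1/2}}=1$. Then $h$ is bounded in $C^{0,1/2}(\overline\Omega)$, so (12) and interior estimates give $|\Delta^2Rg|\le Cs^{-5/2}$. By [6], the Green function of the clamped plate satisfies
$$|G(\xi,y)|\le C\frac{s(\xi)^2s(y)^2}{|\xi-y|^d},\qquad\int_{|y-\xi|<s(\xi)/2}|G(\xi,y)|\,dy\le Cs(\xi)^4.$$
The integral of $s^{-1/2}$ over the part of $\Omega$ in a ball of radius $r$ is at most $Cr^{d-1/2}$. Summing over dyadic shells around $\xi$ gives $|Rg|\le Cs^{3/2}$. Interior estimates give the bounds for the derivatives. ∎

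The next lemma shows that, near a non-umbilic boundary point, $Rg$ can be varied independently of all local inputs.

**Lemma 14.** *Let $0\in\partial\Omega$ be a non-umbilic point with inner normal $e_d$. There is $\delta>0$ with the following property. Let $0<t\le\delta^2$, and let $y_1,\dots,y_M\in\partial\Omega$ satisfy $|y_j|\le\delta$ and have mutual distances at least $t/\delta$. Put $\xi_j=y_j+te_d$. Then for $v\in(\mathcal H_k\times\mathbb R)^M$ there is $g\in\mathcal G$, linear in $v$, with $\|g\|_{\rm Lip}\le Ct^{-1}\max_j|v_j|$ and*
$$\big(j_{e_d}^k[Hg(y_j+t\,\cdot)],\ t^{-1}Rg(\xi_j)\big)=v_j\qquad\text{for all }j.\tag{13}$$

*Proof. The half-space problem.* Let $Q(\eta)=\nabla^2s(0)(\eta,\eta)$ for $\eta\in\mathbb R^{d-1}$. By assumption, $Q$ is not a multiple of $|\eta|^2$. For real $\psi\in C_c^\infty(\mathbb R^{d-1})$, written as $\psi(x')=\int e^{ix'\cdot\eta}\hat\psi(\eta)\,d\eta$, define
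$$h_\psi(x)=\int e^{ix'\cdot\eta-x_d|\eta|}\hat\psi\,d\eta,\qquad W_\psi(x)=\frac32x_d^2\int\frac{Q(\eta)}{|\eta|}e^{ix'\cdot\eta-x_d|\eta|}\hat\psi\,d\eta.$$
Then $|W_\psi|\le Cx_d^2\min(1,x_d^{-d})\le Cx_d^{3/2}$. Since $\Delta^2(x_d^2V)=8\partial_d^2V$ for harmonic $V$,
$$\Delta^2W_\psi=12\,Q(\nabla')\partial_dh_\psi.\tag{14}$$

We claim that $\psi\mapsto(j_{e_d}^kh_\psi,W_\psi(e_d))$ maps onto $\mathcal H_k\times\mathbb R$. A functional annihilating its range is given by $A\in\mathcal H_k$ and $\lambda\in\mathbb R$ with $A(\nabla)h_\psi(e_d)+\lambda W_\psi(e_d)=0$ for all $\psi$. This means that
$$A(i\eta,-|\eta|)+\tfrac32\lambda\,Q(\eta)/|\eta|=0\qquad(\eta\ne0).$$
The real part of the terms of degree one shows that $\lambda Q$ is a multiple of $|\eta|^2$. Hence $\lambda=0$. Modulo $\zeta\cdot\zeta$, write $A=A_0(\zeta')+\zeta_dA_1(\zeta')$. As $|\eta|$ is not a rational function, $A_0=A_1=0$. So $A=0$, which proves the claim. Fix a linear right inverse $a\mapsto\psi_a$.

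*Transfer to $\Omega$.* On the boundary graph near $0$ put $g_v(y)=\sum_j\psi_{v_j}((y'-y_j')/t)$, and extend it by zero. For small $\delta$ the summands have disjoint supports. If $\max_j|v_j|=1$, then
$$|g_v|\le C,\qquad\|g_v\|_{C^{0,1/2}}\le Ct^{-1/2},\qquad\|g_v\|_{\rm Lip}\le Ct^{-1}.$$
Let $(Tv)_j$ be the left side of (13) for $g=g_v$. It suffices to show that $\|T-I\|\le\frac12$ in the maximum norm when $\delta$ is small, since we can then take $g=g_{T^{-1}v}$.

Suppose this fails along a sequence with $\delta\to0$. Choose $v$ of norm one and an index $j$ with $|(Tv)_j-v_j|>\frac12$. Passing to a subsequence, $v_j\to a$. The domains $(\Omega-y_j)/t$ converge locally smoothly to the half-space. The rescaled data converge locally smoothly to $\psi_a$, because the other summands move to infinity.

The functions $Hg_v(y_j+tx)$ are uniformly bounded. By Lemma 13, the functions $t^{-1}Rg_v(y_j+tx)$ are bounded by $C$ times the rescaled boundary distance to the power $3/2$. By (12) and the local estimates of [1], subsequences of both converge locally smoothly up to the boundary.

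The first limit is $h_{\psi_a}$. The second limit $W$ satisfies $|W|\le Cx_d^{3/2}$. It solves (14), since the lower order terms in (12) disappear under rescaling and $\nabla^3\Psi(0):\nabla^3h=3Q(\nabla')\partial_dh$.

The difference $W-W_{\psi_a}$ is biharmonic with zero Cauchy data and grows at most like $|x|^{3/2}$. The scaled boundary estimate bounds its Hessian on the half-ball of radius $r$ by $Cr^{-1/2}$. It is therefore affine, and hence zero. Thus $(Tv)_j\to a$, a contradiction. ∎

**Theorem 15.** *Let $d\ge3$, let $\partial\Omega$ be of class $C^\infty$, and suppose some component of $\partial\Omega$ is not a sphere. Then, for $k,m\ge1$,*
$$c\,m^{-2/(d-1)}\le\operatorname{err}(k,m)\le C\,m^{-2/(d-1)}.$$

*Proof. Lower bound.* A closed connected hypersurface that is not a sphere has a non-umbilic point. For $t=cm^{-1/(d-1)}$ with small $c$, Lemma 14 allows $M>m$ points. Take $v_j=(0,c_j)$. Then the $k$-jets of $Hg$ vanish at the $\xi_j$, and $Bg(\xi_j)=Rg(\xi_j)=tc_j$. Lemma 10 gives $\operatorname{err}(k,m)\ge ct^2$.

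*Upper bound.* Let $\|g\|_{\rm Lip}\le1$. Take a smooth partition of unity $(\chi_j)$ on $\partial\Omega$ at scale $t$, with at most $Ct^{1-d}$ centers $y_j$. Write $g=\sum_jg(y_j)\chi_j+\tilde g$. Then $|\tilde g|\le Ct$ and $\|\tilde g\|_{\rm Lip}\le C$, so $\|\tilde g\|_{C^{0,1/2}}\le Ct^{1/2}$. We have
$$Bg=(Hg-\nabla\Psi\cdot\nabla Hg)+\sum_jg(y_j)R\chi_j+R\tilde g.$$
The first term is a function of the local inputs. The second requires $Ct^{1-d}$ features. By Lemma 13, the third is $O(t^2)$ where $s\le t$.

For $j\ge0$, cover the layer $2^jt\le s<2^{j+1}t$ by at most $Ct^{1-d}2^{j(1-d/2)}$ balls of radius $\frac12 2^{j/2}t$ centered in it. Use the coefficients of the quadratic Taylor polynomials of $R\tilde g$ at the centers as features. By Lemma 13, the error on each ball is at most
$$Ct^{1/2}(2^jt)^{-3/2}(2^{j/2}t)^3=Ct^2.$$
Since $d\ge3$, the total number of features is at most $Ct^{1-d}$. ∎

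## 5 FSI example

The fluid domain of the benchmark [20], used in [11, 13], is a channel with a cylinder and an attached rectangular flag removed. It is a curvilinear polygon with angles $3\pi/2$ at the tip of the flag. We can now compare the two published models with their combination.

**Corollary 16.** *On the benchmark domain, for $k,m\ge1$,*
$$\operatorname{err}(k,0)\ge c,\qquad\operatorname{err}(0,m)\ge\frac cm,\qquad ce^{-C\sqrt m}\le\operatorname{err}(k,m)\le Ce^{-c\sqrt m}.$$
*These bounds remain true if $g$ is required to vanish off the boundary of the flag.*

*Proof.* The first and third statements follow from Theorems 11 and 12 and Remark 3.

For the second, work near an interior point of a side of the flag. If the second component in (13) is omitted, the proof of Lemma 14 needs only the maximum principle and a smooth piece of boundary. For jets of order one it also applies in the plane, because $1,\eta,|\eta|$ are linearly independent.

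Take $t=c/m$ and $M>m$ points $\xi_j$ as in that lemma. Since $|b(\xi_j)|\ge ct$, we can prescribe $Hg(\xi_j)=0$ and $LHg(\xi_j)=c_j$. The data are supported near the chosen point and satisfy $\|g\|_{\rm Lip}\le Ct^{-1}\max|c_j|$.

The proof of Theorem 11 shows that $|Bg-LHg|\le Cs^2\|g\|_{\rm Lip}$ near that point. Hence $Bg(\xi_j)=c_j+O(t\max|c_j|)$. Lemma 10 gives $\operatorname{err}(0,m)\ge ct$. ∎

The model of [11] has $m=0$, so its worst-case error cannot be driven to zero. The model of [13] has $k=0$, with $m$ the number of branch outputs, so it needs at least $c/\varepsilon$ outputs for accuracy $\varepsilon$. With both kinds of input, a number of features of order $\log^2(1/\varepsilon)$ is necessary and sufficient. These statements are consistent with the numerical success reported in both papers, since a single simulation explores a much smaller set of displacements.

## 6 Conclusion

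We determined all bounded Lipschitz domains on which a corrected harmonic extension can reproduce biharmonic mesh motion. They are the balls and, with at least $4\nu$ global features, the smooth planar quadrature domains. We also found the order of the number of features needed for a given accuracy, both on curvilinear polygons and on smooth higher-dimensional domains not bounded by spheres. In all these cases, adding derivatives beyond the gradient as inputs does not change the answer.

The results concern the information available to a model. The upper bounds use piecewise defined functions $\mathcal N$, and they do not estimate the size or training cost of a network that realizes them. We also measured the error in the displacement only. Corresponding bounds for mesh quality remain open.
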